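# Equivariant Denoisers Cannot Copy Some Graphs Quickly: Three Edge Labels Force Polynomially Many Unmasking Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation equivariant denoisers cannot copy a general graph in one step, but a diffusion sampler has many steps in which to break symmetry. We ask how many it needs in masked diffusion, where entries are unmasked in random order and never revised. We construct $n$-node graphs with three edge labels on which *every* equivariant denoiser needs $n^{\Omega(1)}$ steps, under every schedule, even with unlimited computation and memory of the whole trajectory. With a large fixed number $K$ of labels, the bound rises to $n^{1-O(1/K)}$. This is nearly optimal, because $O(n\log n\log K)$ steps suffice for every graph. Some simple graphs need $\Omega(\log\log n/\log\log\log n)$ steps, whereas sparse simple graphs can be copied in two. An aligned denoiser copies all of these graphs in one step.

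## 1 Introduction

Graph diffusion models are usually built from permutation equivariant denoisers (Vignac et al., 2023). Laabid et al. (2025) exposed a cost of this choice on the simplest translation task, copying the input graph. At the fully noised state, the best equivariant prediction is the same label histogram for every pair of nodes, so one step is not enough. Their remedy is to *align* the input and output nodes.

That result concerns the first step, and its extension to later steps treats node sets without edges. As the authors point out, sampling creates asymmetries that later steps can exploit. They regard this route as inefficient, but do not bound its length. A well-designed denoiser might conceivably turn the first few random choices into node identifiers and finish at once. For sparse simple graphs, this is possible.

The question is therefore: how far beyond one step does the obstruction extend? We show that it lasts for polynomially many steps with three edge labels, and for almost linearly many with a large fixed alphabet. We assume nothing about the loss, the architecture or the schedule. The table summarizes our contributions, all in the masked model of Sec. 2.2.

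| Graphs on $n$ nodes | Steps for equivariant denoisers | Result |
|---|---|---|
| Worst case, 3 edge labels | at least $n^{\gamma}$, for an absolute $\gamma>0$ | Theorem 1(a) |
| Worst case, fixed $K>C$ edge labels | at least $n^{1-C/K}$, for an absolute $C$ | Theorem 1(b) |
| Worst case, simple graphs | $\Omega(\log\log n/\log\log\log n)$ | Theorem 2 |
| Every graph with $K$ edge labels | $O(n\log n\log K)$ suffice | Theorem 3(a) |
| Simple graphs of maximum degree $\le n/(20\ln n)$ | 2 suffice | Theorem 3(b) |

## 2 Preliminaries

### 2.1 Graph copying

A *$K$-labelled graph* $Y$ gives each unordered pair of its $n$ nodes a label $Y(v,v')\in[K]$. All nodes carry the same node label. For $K=2$, with labels "edge" and "no edge", these are the simple graphs. A sampler *copies* $Y$ if its output on the node set $[n]$ is isomorphic to $Y$. Any isomorphic copy counts, and we place no requirement on the distribution over copies.

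### 2.2 Masked diffusion with equivariant denoisers

The *entries* of the output are its nodes and its unordered pairs. Initially all are masked. We number the steps $t=1,\dots,T$ in the order of sampling. Step $t$ has a reveal probability $\beta_t$, with $\beta_T=1$, and a prediction $D_t(e)$, which is a distribution over labels for each masked entry $e$. Independently, each masked entry is revealed with probability $\beta_t$ and receives a permanent label drawn from $D_t(e)$.

This is the absorbing-state sampler of Austin et al. (2021), with a mask symbol that the denoiser never predicts (Sahoo et al., 2024). Laabid et al. also use a separate mask state in their analysis of later steps. Their linear schedule corresponds to $\beta_t=1/(T-t+1)$.

**Equivariance.** Both $\beta_t$ and $D_t$ may be arbitrary functions of $Y$, $t$ and all earlier states. The sampler is *equivariant* if applying one permutation of $[n]$ to all these states permutes $D_t$ in the same way. This includes self-conditioning and adaptive step sizes. A shared random seed is allowed if equivariance holds for each value of the seed, since we can condition on it.

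An aligned denoiser is given a bijection from $[n]$ to the nodes of $Y$, and copies $Y$ with $T=1$.

### 2.3 Related work

**Equivariance and symmetry breaking.** An equivariant map preserves the symmetries of its input (Smidt et al., 2021). Zhao et al. (2024) and Laabid et al. (2025) derive one-step impossibility results for graph generation from this principle, and these are the closest predecessors of our work. Zhou et al. (2026) and Honoré et al. (2026) study the benefits of canonicalization and positional encodings. We know of no earlier multi-step lower bound that holds for all equivariant denoisers on a fixed alphabet.

**Step complexity of masked diffusion.** Li and Cai (2025), Lavenant and Zanella (2025) and Chen et al. (2025) bound the error of parallel unmasking by information quantities. Our Theorem 3(a) uses their telescoping method. Existing lower bounds concern a denoiser that is accurate for a prescribed distribution (Feng et al., 2025), approximation of a prescribed distribution in KL divergence (Wen et al., 2026), or oracle access to an unknown distribution (Chen and Wang, 2026). They do not apply here: our denoiser knows $Y$, may make any equivariant predictions, and needs to reach only one copy.

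**Random graphs.** The peeling and density argument in Lemma 2 adapts the core technique of Alon and Kahale (1997) for planted colourings.

## 3 Why equivariance is slow, and when it is not

### 3.1 Equivariant denoisers cannot copy some three-label graphs in few steps

Call a revealed pair $\{a,b\}$ a *dimer* if no other entry involving $a$ or $b$ has been revealed. Swapping $a$ and $b$ preserves the entire trajectory so far. For every third node $u$, the denoiser must therefore predict the same distribution for $au$ and $bu$.

We design $Y$ so that no such prediction is safe. Every node has a position, made of one block of coordinates for each label. Some pairs record a comparison: one node holds a threshold, and the label says whether a coordinate of the other is below, equal to or above it. Other pairs record a block in which the two positions differ.

Consider a dimer with label $c$. If the denoiser's answers to the comparisons are consistent, they determine block $c$, and they determine the same value for both ends. But label $c$ says that the ends differ in that block. The copy is ruined whenever the few decisive comparisons are revealed in a single step. Dimers are plentiful, so the steps must be very short.

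**Theorem 1 (Fixed alphabets force polynomially many steps).** *There are absolute constants $\gamma>0$ and $C$ such that the following holds in each of these cases:*

*(a) $K=3$ and $T_n=n^{\gamma}$;*

*(b) $K>C$ is fixed and $T_n=n^{1-C/K}$.*

*For infinitely many $n$ there is an explicit $K$-labelled graph on $n$ nodes that every equivariant sampler with at most $T_n$ steps copies with probability $o(1)$. The bound is uniform over samplers.*

The main difficulty is that a sampler never declares which node of $Y$ an output node represents. It could try to repair a mistake by reinterpreting $u$ as a node with a different threshold. We show that the revealed labels fix the thresholds of almost all nodes, up to a short list of global alternatives, while many dimers are still present. The proof is in Apps. A.1–A.4.

### 3.2 Simple graphs need an unbounded number of steps

Three-way comparisons are unavailable with two labels, but the commitment phenomenon remains. Nodes with no revealed entries all receive the same predictions. A long step reveals enough about them to force different identities, and the shared predictions are then wrong. We build a graph in which this happens at many scales.

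**Theorem 2 (No constant number of steps copies all simple graphs).** *For every large power of two $n$, there is an explicit simple graph on $n$ nodes that every equivariant sampler with at most $\ln\ln n/(4\ln\ln\ln n)$ steps copies with probability $o(1)$, uniformly over samplers.*

The proof is in App. A.5.

### 3.3 How far the lower bounds can go

Once a fraction $2\ln n/n$ of the pairs is revealed, the pattern of revealed pairs identifies every node, and one more step completes the copy. The only issue is to reach that point without a contradiction.

**Theorem 3 (Upper bounds).** *There are equivariant samplers, with fixed schedules and denoisers that use only $Y$, $t$ and the current state, that achieve the following.*

*(a) For every $K$-labelled graph and every $T\ge2$, a $T$-step sampler fails with probability at most $n\ln n\ln K/(T-1)+o(1)$.*

*(b) For every simple graph of maximum degree at most $n/(20\ln n)$, a two-step sampler fails with probability $o(1)$.*

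The proof is in App. B. The schedules are not linear, and we make no claim about computational efficiency. Part (a) shows that the exponent in Theorem 1(b) cannot exceed 1. Part (b) shows that on large grids and other sparse simple graphs, equivariance alone does not rule out even two steps.

## 4 Conclusion

In masked diffusion, the one-step obstruction of Laabid et al. extends to polynomially many steps on some three-label graphs. The worst-case exponent tends to 1 as the alphabet grows. Neither better training, larger networks, self-conditioning nor a tuned schedule removes this cost, while alignment removes it entirely.

Our lower bounds are worst-case and asymptotic. The proof gives a tiny $\gamma$ and a huge $C$, so it says nothing at molecular sizes. It does not cover random node features, remasking, or samplers that choose which entries to reveal. In particular, it does not cover the convention in the experiments of Laabid et al., where the absorbing state also means "no edge" and can be predicted. The main open problem is whether simple graphs can require polynomially many steps.

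## References

- N. Alon, N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*, 1997.
- J. Austin et al. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- G. Feng et al. Theoretical benefit and limitation of diffusion language model. 2025.
- B. Honoré, A. Carballo-Castro, Y. Qin, P. Frossard. Balancing symmetry and efficiency in graph flow matching. arXiv:2602.18084, 2026.
- N. Laabid, S. Rissanen, M. Heinonen, A. Solin, V. Garg. Equivariant denoisers cannot copy graphs: Align your graph diffusion models. ICLR, 2025. arXiv:2405.17656.
- H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.
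- G. Li, C. Cai. A convergence theory for diffusion language models: An information-theoretic perspective. 2025.
- S. Sahoo et al. Simple and effective masked diffusion language models. NeurIPS, 2024.
- N. Sauer, J. Spencer. Edge disjoint placement of graphs. *J. Combin. Theory B*, 1978.
- T. Smidt, M. Geiger, B. Miller. Finding symmetry breaking order parameters with Euclidean neural networks. *Phys. Rev. Research*, 2021.
- C. Vignac et al. DiGress: Discrete denoising diffusion for graph generation. ICLR, 2023.
- C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.
- E. M. Wright. Graphs on unlabelled nodes with a given number of edges. *Acta Math.*, 1971.
- L. Zhao, X. Ding, L. Akoglu. Pard: Permutation-invariant autoregressive diffusion for graph generation. arXiv:2402.03687, 2024.
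- C. Zhou et al. Rethinking diffusion models with symmetries through canonicalization with applications to molecular graph generation. arXiv:2602.15022, 2026.

# Appendices

App. A proves the lower bounds and App. B proves the upper bounds. Throughout, $n$ is sufficiently large.

## A Lower Bounds

### A.1 The sampler in continuous time

Give each entry an independent exponential clock with mean $n$. Put $s_0=0$ and $s_t=s_{t-1}-n\ln(1-\beta_t)$, so that $s_T=\infty$. Step $t$ occupies the interval $(s_{t-1},s_t]$. An entry whose clock rings in this interval is revealed at that moment, with a label drawn independently from $D_t$. The denoiser still sees only the states at the *boundaries* $s_0,s_1,\dots$. The clocks are memoryless, so this is the sampler of Sec. 2.2.

The *past* at time $s$ consists of all rings and labels up to $s$. We use two facts.

- For every sampler, the pairs revealed by a fixed time $s$ form the random graph $G(n,1-e^{-s/n})$.
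- The past determines the predictions in force and the end of the current step. Given the past, masked entries have fresh independent clocks. Each rings within a further time $\delta\le n$ with probability at least $\delta/(2n)$.

An *embedding* at time $s$ is a bijection $\pi:[n]\to V(Y)$ such that every revealed pair $xy$ has label $Y(\pi x,\pi y)$. If the sampler copies $Y$, then some $\pi$ is an embedding at all times. A node is *untouched* if no entry involving it has been revealed.

**Lemma 1 (Symmetric nodes share predictions).** *Suppose that at time $s$ the nodes $a,b$ form a dimer, or are both untouched. Then the predictions in force just after $s$ satisfy $D(au)=D(bu)$ for all $u\notin\{a,b\}$.*

*Proof.* The transposition of $a$ and $b$ fixes every state up to time $s$. Apply equivariance. ∎

### A.2 Proof that every sampler commits to names

**Definitions.** Consider a map $\nu:V(Y)\to[N]$ with fibres of equal size, whose values we call *names*. Consider also a symmetric table $\Theta:[N]^2\to[K]\cup\{*\}$ such that
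$$Y(v,v')=\Theta(\nu v,\nu v')\quad\text{whenever } v\ne v' \text{ and } \Theta(\nu v,\nu v')\neq *.$$
The *pattern* of a name $\kappa$ is $\{\mu:\Theta(\kappa,\mu)=*\}$. A name $\mu$ *separates* $\kappa$ from $\kappa'$ if $\Theta(\kappa,\mu)$ and $\Theta(\kappa',\mu)$ are different and neither is $*$.

For $0<\rho\le1$, we call $(\nu,\Theta)$ a *$\rho$-naming* if, for some $\theta$:

- every pattern has at most $\theta N$ elements;
- any two distinct names are separated by at least $\rho N$ names;
- any two names with different patterns are separated by at least $(\theta+\rho)N$ names.

An *assignment* is a map $\lambda:[n]\to[N]$ with fibres of equal size. It is *feasible* at time $s$ if $\lambda=\nu\circ\pi$ for an embedding $\pi$ at that time. Set $C_0=10^5$.

**Lemma 2 (Commitment).** *Let $Y$ have a $\rho$-naming with $2\le N\le n^{1/4}$ names, and suppose $\tau:=C_0\rho^{-3}\ln N\le n$. For any sampler, with probability $1-O(1/n)$, the past at time $\tau$ determines a list of at most $N^{2N}$ partial maps $\varphi$ from $[n]$ to $[N]$ such that:*

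1. *each $\varphi$ is a restriction of an assignment and is undefined on at most $n/(4N)$ nodes;*
2. *every assignment feasible at time $\tau$ extends some $\varphi$.*

*Proof.* Let $G\sim G(n,d/n)$ be the graph of pairs revealed by time $\tau/2$. Then $d\ge\tau/4$. Put $\varepsilon=\rho/200$ and $h=\rho d/4$. Note that $\rho n\ge n^{2/3}$ and $h\ge4000\rho^{-2}$.

A pair $xy$ is a *conflict* of assignments $\lambda,\lambda'$ if $\Theta(\lambda x,\lambda y)$ and $\Theta(\lambda'x,\lambda'y)$ are different and neither is $*$. Two feasible assignments have no revealed conflict.

**Step 1: three properties of $G$.** With probability $1-O(1/n)$, the following hold.

(G1) *Any two assignments with at least $\varepsilon\rho n^2/8$ conflicts have a conflict in $G$.*

The failure probability is at most $N^{2n}\exp(-\varepsilon\rho dn/8)\le N^{-n}$.

(G2) *Take any assignment $\lambda$, any set $R$ of $\lceil\varepsilon n\rceil$ nodes, and any names $\kappa_x\ne\lambda x$ for $x\in R$. Then $G$ has at least $h|R|$ edges $xy$ such that $x\in R$, $y\notin R$, and $\lambda y$ separates $\lambda x$ from $\kappa_x$.*

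There are at least $|R|(\rho n-|R|)\ge|R|\rho n/2$ such pairs, so the expected number of edges is at least $2h|R|$. By Chernoff's bound, one choice fails with probability at most $\exp(-\varepsilon\rho dn/16)\le N^{-7n}$. There are at most $N^n(N+1)^n\le N^{3n}$ choices.

(G3) *No nonempty set of at most $6\varepsilon n$ nodes induces a subgraph of minimum degree at least $h$.*

Such a set of size $m=un$ spans at least $hm/2$ edges. The probability that one exists is at most
$$\Big[\frac eu\Big(\frac{4eu}{\rho}\Big)^{h/2}\Big]^m\le\big[64e^3\rho^{-2}2^{-h/2}u\big]^m\le u^m,$$
where we used $4eu/\rho\le1/2$. The sum of $(m/n)^m$ over $1\le m\le0.03n$ is $O(1/n)$.

**Step 2: the feasible assignments form few clusters.** In Steps 2 and 3, feasibility refers to time $\tau/2$. If no assignment is feasible, take the empty list.

Call a node *good* for two feasible assignments if it lies in fewer than $\rho n/4$ of their conflicts. By (G1), all but at most $\varepsilon n$ nodes are good.

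Fix a feasible $\lambda_0$, and let $\lambda$ be feasible. Suppose $x,x'$ are good for $(\lambda_0,\lambda)$ and $\lambda_0x=\lambda_0x'$. We claim that $\lambda x$ and $\lambda x'$ have the same pattern. Otherwise, for at least $(\theta+\rho)n$ nodes $y$, the name $\lambda y$ separates them. At most $\theta n$ of these nodes have $\Theta(\lambda_0x,\lambda_0y)=*$. Each remaining $y\notin\{x,x'\}$ forms a conflict with $x$ or with $x'$. This gives at least $\rho n-2\ge\rho n/2$ conflicts, contradicting goodness.

Hence there is a map $g_0$ from names to patterns such that $\lambda x$ has pattern $g_0(\lambda_0x)$ for all but at most $\varepsilon n$ nodes. Choose one such map for each $\lambda$, and group the feasible assignments by it. There are at most $N^N$ groups.

Fix $\lambda_1$ in a group, and let $\lambda$ be in the same group. Outside a set $E$ of at most $2\varepsilon n$ nodes, $\lambda x$ and $\lambda_1x$ have the same pattern. By symmetry of $\Theta$, for $x,y\notin E$,
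$$\Theta(\lambda x,\lambda y)=*\iff\Theta(\lambda_1x,\lambda y)=*\iff\Theta(\lambda_1x,\lambda_1y)=*.$$
Suppose $x,x'\notin E$ are good for $(\lambda_1,\lambda)$ and $\lambda_1x=\lambda_1x'$. If $\lambda x\ne\lambda x'$, then every $y\notin E\cup\{x,x'\}$ whose name $\lambda y$ separates them forms a conflict with $x$ or $x'$. There are at least $\rho n-2\varepsilon n-2\ge\rho n/2$ such nodes, again a contradiction.

Thus $\lambda=g\circ\lambda_1$ outside at most $3\varepsilon n$ nodes, for some $g:[N]\to[N]$. Subdivide each group by a choice of $g$. We obtain at most $N^{2N}$ *clusters*, and two members of a cluster differ on at most $6\varepsilon n$ nodes.

**Step 3: each cluster is constant on a large core.** Fix a member $\lambda$ of a cluster and start with $Z=[n]$. Repeatedly delete a node $x$ from $Z$ if, for some $\kappa\ne\lambda x$, it has fewer than $h$ neighbours $y\in Z$ in $G$ such that $\lambda y$ separates $\lambda x$ from $\kappa$. If $\lceil\varepsilon n\rceil$ nodes were deleted, the first $\lceil\varepsilon n\rceil$ of them would violate (G2). So the final set satisfies $|Z|\ge(1-\varepsilon)n$.

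Let $\lambda'$ belong to the same cluster, and put $\Delta=\{x\in Z:\lambda'x\ne\lambda x\}$. Each $x\in\Delta$ has at least $h$ neighbours $y\in Z$ such that $\lambda y$ separates $\lambda x$ from $\lambda'x$. All of them lie in $\Delta$, since otherwise $xy$ would be a revealed conflict. By (G3), $\Delta$ is empty.

**Step 4: new pairs fix almost all other nodes.** Condition on the past at time $\tau/2$, and fix a cluster with its $\lambda$ and $Z$. Call $x\notin Z$ *readable* if, for every two distinct names, there is a $y\in Z$ such that $\lambda y$ separates them and $xy$ is revealed by time $\tau$.

For any two names there are at least $\rho n/2$ candidates $y$. So $x$ is unreadable with probability at most $N^2e^{-\rho\tau/4}\le1/(8N)$. These events are independent for different $x\notin Z$. By Chernoff's bound, at most $n/(4N)$ nodes are unreadable, except with probability $e^{-n/(24N)}$. As $N\le n^{1/4}$, a union bound over all clusters costs $O(1/n)$.

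Two members of a cluster that are still feasible at time $\tau$ agree on $Z$. They also agree on every readable node, since a disagreement would give a revealed conflict. For each cluster that has such a member, put its restriction to $Z$ and the readable nodes on the list. ∎

### A.3 Proof that dimers force short steps

**Definitions.** Let $\chi:[N]\to[K]$ and $U\subseteq[N]$. A node $v$ of $Y$ *fits $\chi$ on $U$* if, for each $\kappa\in U$, some node $u\ne v$ with name $\kappa$ has $Y(v,u)=\chi(\kappa)$.

The named graph is *$k$-trapping* if, for every $\chi$ and every label $c$, there are sets $U,U'$ with $|U|+|U'|\le k$ such that no pair with label $c$ has one end fitting $\chi$ on $U$ and the other fitting $\chi$ on $U'$.

Set $A=64^3C_0$.

**Lemma 3 (Trapping).** *Fix $K$ and $k\ge2$. Suppose that $Y$ has a $\frac1{64}$-naming with $N$ names, that it is $k$-trapping, and that*
$$T^{k-1}\le\frac{n}{(8K)^kN^{2A+k+3}}.\tag{1}$$
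*Then every equivariant $T$-step sampler copies $Y$ with probability $o(1)$ as $N\to\infty$, uniformly over samplers.*

*Proof.* Put $\tau=A\ln N$ and $I=ne^{-2\tau}=nN^{-2A}$. By (1), $N\le n^{1/4}$ and $I\ge N^3$. In particular, Lemma 2 applies at time $\tau$.

**Many dimers persist.** A given pair is a dimer throughout $[\tau,\tau+1]$ if its own clock rings by $\tau$ and the other $2(n-1)$ entries involving its ends remain masked until $\tau+1$. The expected number of such pairs is at least
$$\binom n2\frac{\tau}{2n}e^{-2\tau-2}\ge3I.$$
For overlapping pairs, these events are mutually exclusive. For disjoint pairs, the joint probability is $e^{4(\tau+1)/n}=1+o(1)$ times the product. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $\lceil I\rceil$ dimers throughout the window.

**One step.** Condition on the past at time $\tau$, and fix $\varphi$ from the list. Let the $t$-th *piece* be the intersection of step $t$ with $(\tau,\tau+1]$, and let $\delta_t$ be its length. The length and the predictions are determined when the piece starts.

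Suppose a nonempty piece starts with at least $\lceil I\rceil$ dimers, and select exactly $\lceil I\rceil$ of them. They cover at most $n/(4N)$ nodes. For each name $\kappa$, the set $S_\kappa$ of nodes in $\varphi^{-1}(\kappa)$ outside the selected dimers therefore has size at least $n/(2N)$.

Take a selected dimer $\{a,b\}$ with label $c$. For each $\kappa$, choose a label $\chi(\kappa)$ such that
$$\sum_{u\in S_\kappa}D_t(au)\big(\chi(\kappa)\big)\ge\frac{n}{2NK}.$$
By Lemma 1, the same inequality holds for $b$. All these pairs are masked. Hence the probability that the piece reveals some pair from $a$ to $S_\kappa$ with label $\chi(\kappa)$ is at least
$$1-\exp\Big(-\frac{\delta_t}{4NK}\Big)\ge\frac{\delta_t}{8NK},$$
and likewise for $b$.

Let $U,U'$ be the trapping sets for $\chi$ and $c$. Say that the dimer is *trapped* if this event occurs for $a$ and every $\kappa\in U$, and for $b$ and every $\kappa\in U'$. In that case, no embedding $\pi$ can have $\nu\circ\pi$ extending $\varphi$. Indeed, $\pi a$ would fit $\chi$ on $U$, $\pi b$ would fit $\chi$ on $U'$, and $Y(\pi a,\pi b)=c$.

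The events for different ends, names and dimers involve disjoint sets of pairs, so they are independent. The piece thus traps no selected dimer with conditional probability at most $\exp\big(-I(\delta_t/(8NK))^k\big)$.

**All steps.** Let $W_t$ be the indicator that each nonempty piece among the first $t$ starts with at least $\lceil I\rceil$ dimers and traps none of those selected. By the last bound,
$$W_t\exp\Big(I\sum_{i\le t}\Big(\frac{\delta_i}{8NK}\Big)^k\Big)$$
is a nonnegative supermartingale with initial value 1. Since $\sum_t\delta_t=1$, convexity gives $\sum_t\delta_t^k\ge T^{1-k}$ on every trajectory. By (1),
$$\Pr(W_T=1)\le\exp\big(-I(8NK)^{-k}T^{1-k}\big)\le e^{-N^3}.$$
If the sampler succeeds, Lemma 2's list exists and the dimers persist, then $W_T=1$ for some listed $\varphi$. The success probability is therefore at most $o(1)+N^{2N}e^{-N^3}=o(1)$. ∎

### A.4 The hard graphs and proof of Theorem 1

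**Nodes.** Fix integers $r\ge3$ and $L\ge1$, and let $M$ be a large power of two. A node is a pair $(p,z)$, with *part* $p\in\mathbb Z_{32}$ and *position* $z\in[M]^{r\times L}$. Thus $n=32M^{rL}$. The rows $z_1,\dots,z_r$ of $z$ are its *blocks*.

A *test* is a triple $(c,j,m)\in[r]\times[L]\times[M]$. Let $2^\ell$ be the least power of two that is at least $rLM$. Associate a test with each vector in $\mathbb F_2^\ell$, using every test at least once. Fix a map $w$ from positions to $\mathbb F_2^\ell$ with fibres of equal size. The name of $(p,z)$ is $(p,w(z))$, so
$$M\le N=32\cdot2^\ell\le64rLM.$$

**Labels.** Inner products take values in $\{0,1\}$ and are computed modulo 2. For parts, they refer to the five-bit binary expansions. The pair $\{(p,z),(q,z')\}$ receives a label in $[r]$ as follows.

| Parts | Label |
|---|---|
| $q=p$ | the least $c$ with $z_c\ne z'_c$ |
| $q=p+1$ | $1$, $2$ or $3$ according as $z'_{cj}<m$, $z'_{cj}=m$ or $z'_{cj}>m$, where $(c,j,m)$ is the test of $w(z)$ |
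| $q=p+16$ | $1+\langle w(z),w(z')\rangle$ |
| $q-p\notin\{0,\pm1,16\}$ | $1+\langle p,q\rangle$ |

**The naming.** Put $*$ in $\Theta$ when $q-p\in\{0,\pm1\}$. All other labels are determined by the two names. Take $\theta=3/32$.

Two names in the same part $p$ have the same pattern. They are separated by half of the names in part $p+16$, which is a fraction $1/64$ of all names.

For $p\ne p'$, exactly 16 parts $q$ satisfy $\langle p,q\rangle\ne\langle p',q\rangle$. At least 8 of these fall under the last row of the table for both $p$ and $p'$. Names in different parts are therefore separated by a fraction at least $8/32\ge\theta+1/64$. So we have a $\frac1{64}$-naming.

**Comparisons determine coordinates.** Fix $\chi$, a part $p$, a block index $c$ and $j\in[L]$. We claim that one of the following holds:

(i) there is a set of at most two names on which no node of part $p$ fits $\chi$;

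(ii) there is one name such that all nodes of part $p$ that fit $\chi$ on it have the same value of $z_{cj}$.

For each $m\in[M]$, choose a name $\kappa_m$ in part $p-1$ with test $(c,j,m)$. If no node of part $p$ fits $\chi$ on some $\{\kappa_m\}$, then (i) holds. Otherwise each $\chi(\kappa_m)$ is a possible answer to its comparison.

If some answer is "equal", then (ii) holds. If none is, the answer is "above" at $m=1$ and "below" at $m=M$. For some $m$, the answers then demand both $z_{cj}>m$ and $z_{cj}<m+1$. This gives (i) and proves the claim.

**Proof of Theorem 1(a).** Take $r=3$ and $L=8A$. We show that the graph is $k$-trapping with $k=2(L+32)$.

Fix $\chi$ and $c$, and let $U_0$ contain one name from each part. Any two parts are separated by a third under the last row of the table. So all nodes that fit $\chi$ on $U_0$ lie in a single part $p$. If there are no such nodes, choose $p$ arbitrarily.

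Apply the claim for each $j\in[L]$. If (i) ever holds, let $U$ consist of $U_0$ and those names, and let $U'=\emptyset$. No node fits $\chi$ on $U$.

Otherwise, let $U=U'$ consist of $U_0$ and the $L$ names from (ii). All nodes that fit $\chi$ on $U$ lie in part $p$ and agree in block $c$. No pair of them has label $c$. This proves the trapping property.

Now $n=32M^{3L}$ and $N=\Theta(M)$. The right side of (1) is therefore
$$\Theta\big(M^{3L-2A-(2L+64)-3}\big)=\Theta\big(M^{6A-67}\big),$$
while $k-1=16A+63$. Since $6A-67>(16A+63)/3$, condition (1) holds for $T\le M^{1/3}$ and large $M$. Lemma 3 gives the theorem with $\gamma=1/(10L)$. ∎

**Proof of Theorem 1(b).** Put $C=64(2A+6)$, and take $r=\lfloor K/32\rfloor\ge K/64$ and $L=1$. Refine the label of each pair by appending the sum $p+q\in\mathbb Z_{32}$ of its parts. This uses at most $32r\le K$ labels.

Refine the non-$*$ entries of $\Theta$ in the same way. Patterns are unchanged and separation is preserved, so we still have a $\frac1{64}$-naming. The claim about comparisons also remains valid.

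We show that the graph is 2-trapping. Fix $\chi$ and a label. Labels that do not occur in $Y$ are trivial, so let its first component be $c$.

If $\chi(\kappa)$ does not occur in $Y$ for some $\kappa$, take $U=\{\kappa\}$ and $U'=\emptyset$. Otherwise, the second component of $\chi(\kappa)$ prescribes the part of any node that fits $\chi$ on $\{\kappa\}$. If two names prescribe different parts, let $U$ consist of these two names and let $U'=\emptyset$.

We may thus assume that every name prescribes the same part $p$. Apply the claim with this $p$ and $c$. In case (i), let $U$ be the given set and let $U'=\emptyset$. In case (ii), let $U=U'$ consist of the given name. All nodes that fit then lie in part $p$ and agree in block $c$, so no pair of them has a label with first component $c$.

With $k=2$, condition (1) reads $T\le n/(64K^2N^{2A+5})$. Since $N\le64r\,n^{1/r}$, it holds for large $n$ whenever $T\le n^{1-(2A+6)/r}$. Finally, $(2A+6)/r\le C/K$, so Lemma 3 applies. ∎

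### A.5 Proof of Theorem 2

**The graph.** Let $J=\lfloor\ln\ln n/(4\ln\ln\ln n)\rfloor$, and choose $P=2^b$ with $8J\le P<16J$. For $1\le j\le J$, set
$$\rho=\frac1{2P},\qquad B=4C_0\rho^{-3},\qquad \ell_j=b(B^j-1),\qquad N_j=P\,2^{\ell_j}=P^{B^j}.$$
Since $B=O(J^3)$, we have $B^J\le(\ln n)^{3/4+o(1)}$. Thus $N_J\le n^{1/4}$, and all the times
$$\tau_j=C_0\rho^{-3}\ln N_j=\tfrac B4\ln N_j$$
are at most $\ln n$. The $J$ windows $[\frac12\ln N_j,\ \tau_j+1]$ are disjoint.

Nodes are pairs $(p,w)$ with part $p\in\mathbb F_2^b$ and $w\in\mathbb F_2^{\log_2n-b}$. Choose distinct nonzero vectors $e_1,\dots,e_J\in\mathbb F_2^b$. If $p+q=e_j$, join $(p,w)$ and $(q,w')$ exactly when the first $\ell_j$ bits of $w$ and $w'$ have inner product 1. If $p+q$ is none of the $e_j$, join them exactly when $\langle p,q\rangle=1$.

**One naming for each scale.** At scale $j$, name a node by $p$ and the first $\ell_j$ bits of $w$. Put $*$ in $\Theta$ when $p+q=e_i$ with $i>j$, and take $\theta=1/8$.

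Names in different parts are separated by all names in at least $P/2-2J\ge P/4$ parts, and $1/4\ge\theta+\rho$. Distinct names in the same part $p$ have the same pattern, and are separated by half of the names in part $p+e_j$. So this is a $\rho$-naming with $N_j$ names.

**Each window must contain a boundary.** Fix $j$, and write $N=N_j$ and $\tau=\tau_j$. We show that the probability of succeeding with no boundary in the $j$-th window is $O(n^{-1/2})$. Whether the window contains a boundary is determined at its start. Suppose it contains none, so that a single prediction $D$ is in force throughout.

Let $W$ be the set of nodes untouched at time $\frac12\ln N$. Each node belongs to $W$ with probability $N^{-1/2}$. For two nodes, the joint probability is $1+O(\ln n/n)$ times the product. Except with probability $O(n^{-1/2})$, all of the following hold:

- $|W|\ge n/(2\sqrt N)\ge4n/N$, by Chebyshev's inequality;
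- every node lies in at most $\sqrt n$ pairs revealed by time $\tau$;
- the list of Lemma 2 exists at time $\tau$.

Condition on such a past at time $\tau$, and fix a listed $\varphi$. It is defined on more than $3n/N$ nodes of $W$, and gives each name to at most $n/N$ nodes. We can therefore greedily select $n/N$ disjoint pairs $\{x,x'\}\subseteq W$ with $\varphi x\ne\varphi x'$.

For a selected pair, consider the unselected nodes $u$ such that $\varphi u$ separates $\varphi x$ from $\varphi x'$, and both $xu$ and $x'u$ are masked. Their number is at least
$$\rho n-\frac n{4N}-\frac{2n}N-2\sqrt n\ge\frac{\rho n}2.$$

For each such $u$, the table $\Theta$ prescribes different labels for $xu$ and $x'u$. Lemma 1, applied at the start of the window, gives $D(xu)=D(x'u)$. Hence one of these two pairs has probability at most $1/2$ of receiving its prescribed label. That pair is revealed during $(\tau,\tau+1]$ with a wrong label with probability at least $1/(4n)$.

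This gives at least $\rho n^2/(2N)$ distinct pairs, whose outcomes are independent. The probability that some assignment extending $\varphi$ remains feasible is therefore at most $\exp(-\rho n/(8N))$. A union bound over the at most $N^{2N}$ listed maps proves the assertion.

If $T\le J$, there are at most $J-1$ finite positive boundaries, so some window contains none. The success probability is thus $O(Jn^{-1/2})=o(1)$. ∎

## B Upper Bounds: Proof of Theorem 3

Node entries have only one possible label and play no role. Put $\alpha=2\ln n/n$.

**The last step.** Wright (1971) showed that a uniformly random graph with $n$ nodes and $m$ edges has no nontrivial automorphism with probability $1-o(1)$, provided that $\min\{m,\binom n2-m\}/n-\frac12\ln n\to\infty$. By conditioning on the number of edges, the same holds for $G(n,\alpha)$.

Call a state *ready* if it admits an embedding and its graph of revealed pairs has no nontrivial automorphism. In each isomorphism class of ready states, fix one representative and one embedding. Every state in the class is the image of the representative under a unique permutation. Transport the embedding along this permutation, and predict the labels that it prescribes. On all other states, predict uniform labels.

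This denoiser is equivariant, and it completes every ready state in one step. It remains to reveal each pair with probability $\alpha$ while preserving an embedding.

**Proof of (b).** In the first step, take $\beta_1=\alpha$ and predict "no edge" everywhere. By Chernoff's bound, the revealed graph has maximum degree below $10\ln n$ with probability $1-o(1)$.

Sauer and Spencer (1978) proved that two $n$-node graphs with maximum degrees $\Delta_1,\Delta_2$ can be placed edge-disjointly on the same nodes whenever $2\Delta_1\Delta_2<n$. Applied to $Y$ and the revealed graph, this gives an embedding. The state is therefore ready with probability $1-o(1)$. ∎

**Proof of (a).** Let $X$ be a uniformly random relabelling of $Y$. During the first $T-1$ steps, predict the conditional marginals of $X$ given the current state, or uniform labels if the state has no embedding. This rule is equivariant.

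Choose the schedule so that each pair is revealed by step $t\le T-1$ with probability $\alpha_t=t\alpha/(T-1)$. Give the pairs independent uniform marks in $[0,1]$, and let $R_t$ contain those with mark at most $\alpha_t$. With entropies taken over $X$ and expectations over the marks, define
$$f_t=\sum_e\mathbb E\,H\big(X_e\mid X_{R_t\setminus\{e\}}\big).$$
Then $f_t\ge0$ and $f_0\le\binom n2\ln K$.

Let $\mathcal P$ be the law of the first $T-1$ states obtained by revealing $X$ itself, and let $\mathcal Q$ be the sampler's law. Write $F_t=R_t\setminus R_{t-1}$. The chain rule gives
$$\mathrm{KL}(\mathcal P\|\mathcal Q)=\sum_{t=1}^{T-1}\mathbb E\Big[\sum_{e\in F_t}H(X_e\mid X_{R_{t-1}})-H(X_{F_t}\mid X_{R_{t-1}})\Big].$$
Conditioning reduces entropy, so
$$H(X_{F_t}\mid X_{R_{t-1}})\ge\sum_{e\in F_t}H\big(X_e\mid X_{R_t\setminus\{e\}}\big).$$
The event $e\in F_t$ has probability $\alpha/(T-1)$ and is independent of all other marks. Consequently,
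$$\mathrm{KL}(\mathcal P\|\mathcal Q)\le\frac{\alpha}{T-1}\sum_{t=1}^{T-1}(f_{t-1}-f_t)\le\frac{n\ln n\ln K}{T-1}.$$

Every trajectory in the support of $\mathcal P$ ends in a state with an embedding. By Jensen's inequality, $\mathcal Q$ gives this support probability at least $e^{-\mathrm{KL}(\mathcal P\|\mathcal Q)}\ge1-\mathrm{KL}(\mathcal P\|\mathcal Q)$. The state is therefore ready except with probability $n\ln n\ln K/(T-1)+o(1)$, and the last step completes the copy. ∎
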